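# An Instance of Robust Time-Varying Graph Signal Recovery on Which ADMM Almost Never Converges, However Large the Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lou, Qin and Yan recover time-varying graph signals using Sobolev smoothness and an error-function penalty on singular values. They state a convergence theorem for their least-squares solver, valid for a large penalty parameter, and leave their $\ell_1$ solver unanalyzed. We show that large penalties cannot guarantee convergence of the latter. On every graph with at least 16 vertices, given enough time instants, we construct a sampling pattern, data and model parameters for which a rank-one ground truth is the only stationary point. For all sufficiently large fixed penalties $\rho_1,\rho_2$ and almost every primal-dual initialization, the iterates nevertheless fail to converge. The upper limit of their error is at least $c/\max\{\rho_1,\rho_2\}$. The same holds when reweighting is replaced by exact minimization.

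## 1 Introduction

Readings from a sensor network form a matrix whose rows are the vertices of a graph and whose columns are time instants. Guo, Lou, Qin and Yan [1] fill in missing readings by combining Sobolev smoothness with an error-function (ERF) penalty that promotes low rank. They give two solvers based on the alternating direction method of multipliers (ADMM).

Their Algorithm 1 uses least squares. Their Theorem 1 states that its iterates are bounded and have a stationary limit point when the penalty is large, and the argument proceeds by showing that successive differences vanish. Their Algorithm 2 uses an $\ell_1$ fidelity for non-Gaussian noise. We ask whether the argument can be extended to it.

### 1.1 Robust Time-Varying Graph Signal Recovery

Let $L\in\mathbb R^{n\times n}$ be a symmetric positive semidefinite graph Laplacian, and let $\epsilon>0$ and $r\ge1$. Let $D_\theta\in\mathbb R^{m\times m}$ be the temporal difference matrix of [1]. We use only that it is lower triangular, with unit diagonal and $b$ subdiagonals. The operator
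$$\mathcal HX=(L+\epsilon I)^rXD_\theta D_\theta^T$$
is self-adjoint and positive definite. Given a binary mask $J$ with support $\Omega$ and data $Y$ supported on $\Omega$, the model minimizes
$$F(X)=\|Y-J\circ X\|_1+\frac\alpha2\langle X,\mathcal HX\rangle+\beta\sum_i\int_0^{\sigma_i(X)}w(t)\,dt,\qquad w(t)=e^{-t^2/\sigma^2}.\tag{1}$$

Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. Algorithm 2 maps a state $\xi=(X,\widehat V,\widehat Z)$ to $\Psi(\xi)=(X^+,\widehat V^+,\widehat Z^+)$. With the singular value decomposition (SVD) $W:=X+\widehat Z=\sum_i\sigma_i(W)u_iv_i^T$, it computes
$$\begin{aligned}
V&=\operatorname{shrink}(J\circ X-Y+\widehat V,\,1/\rho_1),\qquad Z=\textstyle\sum_i(\sigma_i(W)-\beta w_i/\rho_2)_+\,u_iv_i^T,\\
X^+&=\arg\min_U\ \tfrac\alpha2\langle U,\mathcal HU\rangle+\tfrac{\rho_1}2\|J\circ U-Y-V+\widehat V\|^2+\tfrac{\rho_2}2\|U-Z+\widehat Z\|^2,\\
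\widehat V^+&=\widehat V+J\circ X^+-Y-V,\qquad \widehat Z^+=\widehat Z+X^+-Z.
\end{aligned}\tag{2}$$
Here shrink is entrywise soft thresholding, so $V$ solves the $V$-subproblem of [1], whose closed form is misprinted there. Entries of $V$ and $\widehat V$ outside $\Omega$ do not affect $X$ and are set to zero. Ties in the SVD are broken by any fixed rule.

The weights in [1] are $w_i=w(\sigma_i(X))$. We also allow the implicit choice $w_i=w(\sigma_i(Z))$. For $\rho_2>\beta\max|w'|$, this gives the classical two-block ADMM with exact minimization.

The ERF term is the nuclear norm minus a function with Lipschitz gradient, so $F$ is weakly convex. By the subdifferential formula for singular value functions [2], $X$ is stationary exactly when
$$G+\Gamma+\alpha\mathcal HX=0\tag{3}$$
for multipliers of the following form:

- $G$ is supported on $\Omega$, where $G_{ij}\in\partial|\cdot|(X_{ij}-Y_{ij})$.
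- $\Gamma=\sum_i\gamma_iu_iv_i^T$ for some SVD $X=\sum_i\sigma_iu_iv_i^T$, where $\gamma_i=\beta w(\sigma_i)$ if $\sigma_i>0$ and $\gamma_i\in[0,\beta]$ otherwise.

### 1.2 Related Works

If the ERF term is replaced by the nuclear norm, the problem is convex and ADMM converges for all penalties [3]. Standard nonconvex guarantees [4, 5, 6] use a smooth block to control the multipliers. In (2) the smooth block controls only the sum $\rho_1\widehat V+\rho_2\widehat Z$. Atenas and Solodov [7] remove smoothness for related splittings by letting the step sizes vanish.

The closest work is by Lin, Yang, Chen and Ma [8]. Under a subtransversality condition, they prove stationarity of all limit points for large fixed penalties. They show that a Hölder weakening of this condition permits non-convergence from a fixed start with zero multiplier. They also give a problem on a circle that has, for each large penalty, a two-cycle from a penalty-dependent start. Xie, Yang and Li [9] give a non-convergent sequence when their second-order assumption fails. These statements concern particular trajectories. We know of no earlier fixed weakly convex problem with a unique stationary point on which ADMM fails from almost every start for all large penalties.

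Three ideas are borrowed. Anitescu [10] constructed a degenerate nonlinear program whose isolated minimizer admits no positive semidefinite augmented Lagrangian, and our instance realizes this phenomenon inside (1). The gap between $\sqrt3$ and $\sqrt2$ in Lemma 1 is the one behind the distance constant $\sqrt{3/2}$ of the $3\times3$ diagonal matrices [11]. The measure argument follows the pattern of saddle avoidance [12], with invariant cones in place of the smooth stable manifold theorem.

### 1.3 Contributions

1. For every graph with $n\ge16$ and every $m\ge\max\{n,b\}+4$, we construct an instance of (1) whose only stationary point is the ground truth.
2. For all large fixed penalties and almost every initial triple, we prove that successive differences do not vanish on this instance.
3. Under the same conditions, we bound the upper limit of the error below by $c/\max\{\rho_1,\rho_2\}$, with $c$ independent of the penalties.

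### 1.4 Organization

Section 2 states the theorem and constructs the instance. Section 3 analyzes the iteration, and Section 4 concludes.

## 2 Proposed Construction

**Theorem 1.** *Let $n\ge16$ and $m\ge\max\{n,b\}+4$. There is $c>0$, depending only on $L,\epsilon,r,D_\theta$, with the following property. For every $\rho_0>0$ there are $J$, $Y$, parameters $\alpha,\beta,\sigma>0$ and a rank-one matrix $X^\star$ such that:*

*(a) $Y$ equals $J\circ X^\star$ except in six entries. The matrix $X^\star$ is the only stationary point of $F$ and is its global minimizer.*

*(b) For all $\rho_1,\rho_2\ge\rho_0$, either choice of weights, and Lebesgue almost every $(X^0,\widehat V^0,\widehat Z^0)$, the iterates of (2) are bounded and satisfy*
$$\limsup_{k\to\infty}\|X^k-X^\star\|\ge\frac{c}{\max\{\rho_1,\rho_2\}},\qquad \limsup_{k\to\infty}\|X^{k+1}-X^k\|>0.$$
*In particular, $X^k$ does not converge and has a non-stationary limit point.*

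Multiplying $Y$, $\sigma$ and the initial state by $s>0$, while dividing $\alpha,\rho_1,\rho_2$ by $s$, multiplies all iterates and stationary points by $s$. It therefore suffices to prove the theorem for one sufficiently large $\rho_0$.

Below, constants in $O(\cdot)$ and $\lesssim$ depend only on $L,\epsilon,r,D_\theta$. We take $\alpha$ small and then $\rho_0$ large. Write $\rho_-=\min\{\rho_1,\rho_2\}$ and $\rho_+=\max\{\rho_1,\rho_2\}$.

### 2.1 A Three-by-Three Obstruction

For $d\in[-1,1]^3$, define
$$A=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},\qquad A_d=A+\operatorname{diag}(d).$$

**Lemma 1.** *For every $d$, we have $\sqrt3\le\sigma_1(A_d)\le1+\sqrt3$ and $\sigma_3(A_d)\le1$. For every $q\in\mathbb R^3$, some $d$ satisfies $\|A_dq\|\le\sqrt2\|q\|$.*

*Proof.* The singular values of $A$ are $\sqrt3,\sqrt3,0$. The first claim follows from $A=(A_d-A_d^T)/2$ and Weyl's inequality. With cyclic indices,
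$$\min_d\|A_dq\|^2=\sum_i\big(|q_{i+1}-q_{i+2}|-|q_i|\big)_+^2.$$
This is invariant under permutations and under $q\mapsto-q$, so assume $q_1\ge q_2\ge0$. With $s=q_1-q_2$ and $t=|q_3|$, it is at most
$$(t-s)_+^2+(s+t)^2+(s-t)_+^2=2s^2+2t^2\le2\|q\|^2.\qquad\square$$

We will place the slope of the ERF penalty at $\tau=3/2$, between $\sqrt2$ and $\sqrt3$. The vector $d$ will be a free multiplier. Each direction is then stabilized by some multiplier, but each multiplier leaves some direction unstable.

### 2.2 Signal and Sampling Pattern

Let $\mathcal I$ be any three vertices, let $\mathcal K=\{m-2,m-1,m\}$, and let $\mathcal K'=\{2,\dots,m-3\}$.

The vectors $u$ for which both $u$ and $(L+\epsilon I)^ru$ vanish on $\mathcal I$ form a subspace of dimension at least ten. An extreme point of its intersection with $[-1,1]^n$ has at least ten coordinates $\pm1$. Normalize such a point to a unit vector $u$. Then $\|u\|_\infty\le1/\sqrt{10}$, and this maximum is attained at least ten times.

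Fix $i_0$ such that the $i_0$-th coordinate of $u$ is nonzero. A tilde places a $3\times3$ matrix in the block $\mathcal I\times\mathcal K$ of a zero matrix. Set
$$\Omega_0=(\mathcal I^c\times\{1\})\cup(\{i_0\}\times\mathcal K'),\qquad \Omega=\Omega_0\cup(\mathcal I\times\mathcal K),$$
$$X^\star=ue_1^T,\qquad Y=X^\star+\alpha\widetilde A,\qquad\beta=3,\qquad w(t)=2^{-t^2}.$$
Thus $\beta w(1)=\tau=3/2$. Since $D_\theta D_\theta^Te_1=D_\theta e_1$ vanishes on $\mathcal K$, the matrix $\mathcal HX^\star$ vanishes on rows $\mathcal I$ and on columns $\mathcal K$. The choice of $i_0$ gives two further facts.

- **(P1)** If $M$ is supported on $\Omega_0$, then $\|M\|\lesssim\|Me_1\|+\|M^Tu\|$.
- **(P2)** If $M=pe_1^T+uq^T$, with $p$ supported on $\mathcal I^c$ and $q$ on $\mathcal K'$, then $\|M\|\lesssim\|M_{\Omega_0}\|$.

Define $G_\star$, supported on $\Omega_0$, by requiring that $\Lambda:=-G_\star-\alpha\mathcal HX^\star-\tau X^\star$ satisfy $\Lambda e_1=0$ and $\Lambda^Tu=0$. The first condition determines column 1 of $G_\star$, and the second determines the rest of row $i_0$. Then $\Lambda=O(\alpha)$ is supported on $\mathcal I^c\times\mathcal K'$. Put
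$$G_d=G_\star-\widetilde A_d,\qquad\Gamma_d=\tau X^\star+\widetilde A_d+\Lambda.$$
For small $\alpha$, the entries of $G_\star$ have modulus at most $1/2$, and $\|\Gamma_d\|_2\le1+\sqrt3<\beta$. Hence $(G_d,\Gamma_d)$ satisfies (3) at $X^\star$. For $\rho_2\ge2$, the state
$$\xi_d=(X^\star,\ G_d/\rho_1,\ \Gamma_d/\rho_2)$$
is a fixed point of $\Psi$.

### 2.3 Uniqueness of the Stationary Point

*Proof of Theorem 1(a).* Since $F$ is coercive, it suffices to prove uniqueness for small $\alpha$. Suppose instead that there are stationary points $X\ne X^\star$ along a sequence $\alpha\to0$.

Let $X'$ be $X$ with its first column set to zero, and let $X''$ be $X$ with the rows outside $\mathcal I$ set to zero. For the SVD in (3), put $a_i=\|(u_i)_{\mathcal I}\|$ and $b_i=(1-\langle v_i,e_1\rangle^2)^{1/2}$. We pair (3) with several matrices, using
$$\langle\Gamma,X'\rangle=\sum_i\gamma_i\sigma_ib_i^2,\qquad\langle\Gamma,X''\rangle=\sum_i\gamma_i\sigma_ia_i^2,\qquad G_{ij}X_{ij}\ge|X_{ij}-Y_{ij}|-|Y_{ij}|\ \text{ on }\Omega.$$
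Both $\Gamma X^T$ and $X^T\Gamma$ are positive semidefinite, with trace $t=\sum_i\gamma_i\sigma_i$.

*Step 1: $X$ stays bounded.* Suppose $R=\|X\|\to\infty$ along a subsequence. Pairing with $X$ shows that the sampled entries of $X$ stay bounded. Pairing with $X'$ gives $\langle\mathcal HX,X'\rangle\le6$, so $\|X'\|\lesssim1+\|Xe_1\|$. Therefore $\|(Xe_1)_{\mathcal I}\|\gtrsim R$.

Put $t'=t-(\Gamma X^T)_{i_0i_0}$. For $i\notin\mathcal I\cup\{i_0\}$, the only sampled entry in row $i$ is $(i,1)$. Entries $(i,l)$, $l\in\mathcal I$, of the identity $(G+\Gamma+\alpha\mathcal HX)X^T=0$ thus give
$$|G_{i1}|\lesssim(t'+\alpha R^2)/R.\tag{4}$$
Let $x^T$ be row $i_0$ of $X$. Pairing with $X-e_{i_0}x^T$ gives
$$t'+\alpha R^2\lesssim\alpha R\|x\|+\alpha+(t'+\alpha R^2)/R,$$
so $\|x\|\gtrsim R$. The first column of $X^T(G+\Gamma+\alpha\mathcal HX)=0$, together with (4), now gives $|G_{i_01}|\lesssim(t+\alpha R^2)/R$. Pairing with $X$ again yields
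$$t+\alpha R^2\lesssim\alpha+(t+\alpha R^2)/R,$$
which is impossible for large $R$.

*Step 2: $X\to X^\star$.* A subsequential limit of $(X,G,\Gamma)$ satisfies (3) with $\alpha=0$ and $Y=X^\star$. At this limit, pairing with $X'$ and $X''$ shows that both vanish. So the limit is $xe_1^T$ with $x_{\mathcal I}=0$. Also $\|Ge_1\|=\|\Gamma e_1\|\le3$, so $Ge_1$ cannot have ten entries of modulus one. This excludes $x=0$.

Hence $Ge_1=-\lambda x$ for some $\lambda>0$, and $x$ is obtained by clipping the coordinates of $u$ to $[-1/\lambda,1/\lambda]$. If $1/\lambda<\|u\|_\infty$, then $Ge_1$ again has ten entries of modulus one. Thus $x=u$.

*Step 3: eventually $X=X^\star$.* We may take $u_1\to u$ and $v_1\to e_1$. Then $\gamma_1\to3/2$, and the $\gamma_i$ with $i\ge2$ and $\sigma_i>0$ tend to 3. Since $Ge_1\to-\tau u$, eventually $|G_{i1}|<1$. Hence $X$ agrees with $X^\star$ on $\mathcal I^c\times\{1\}$. Put
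$$\nu=\sum_i\sigma_i(a_i^2+b_i^2),\qquad\mu=\sum_{j\in\mathcal K'}|X_{i_0j}|.$$
Then $\|X-X^\star\|^2\le\|X'\|^2+\|X''\|^2\le2\nu$. Since $b_i\to1$ for $i\ge2$, we have $X=\sigma_1u_1v_1^T+O(\nu)$. Row $i_0$ then shows that the columns $\mathcal K'$ of $X$ are $O(\mu+\nu)$. With $M=X'+X''$, the support of $\mathcal HX^\star$ gives
$$|\langle\mathcal HX,M\rangle|\le|\langle\mathcal H(X-X^\star),M\rangle|+|\langle\mathcal HX^\star,M\rangle|\lesssim\mu+\nu.$$

Choose $d$ from Lemma 1 for $q=(v_1)_{\mathcal K}$. Monotonicity of $\partial|\cdot|$ on the block $\mathcal I\times\mathcal K$ gives $\langle G,M\rangle\ge\mu-2\langle\widetilde A_d,X\rangle$. Therefore, eventually,
$$\langle G+\Gamma,M\rangle\ge\mu+(\gamma_1-\sqrt2)\sigma_1(a_1^2+b_1^2)+\sum_{i\ge2}(\gamma_i-1-\sqrt3)\sigma_i(a_i^2+b_i^2)\ge\mu+\frac\nu{20}.$$
By (3), $\mu+\nu\lesssim\alpha(\mu+\nu)$. So $\nu=0$ and $X=X^\star$, a contradiction. $\square$

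## 3 Non-Convergence Analysis of Algorithm 2

### 3.1 Basic Identities

For a state $\xi$, define $G=\rho_1(J\circ X-Y+\widehat V-V)$ and $\Gamma=\rho_2(W-Z)$. Then $G\in\partial\|V\|_1$. Also $\Gamma=\sum_i\gamma_iu_iv_i^T$ with $0\le\gamma_i\le\beta w_i$, and $\gamma_i=\beta w_i$ whenever $\sigma_i(Z)>0$.

Optimality of $X^+$ says that $\Psi$ maps into the linear space
$$\mathcal S=\{(X,\widehat V,\widehat Z):\ \alpha\mathcal HX+\rho_1\widehat V+\rho_2\widehat Z=0\}.$$
Let $\mathcal DX=\rho_1J\circ X+\rho_2X$, and let clip be entrywise projection onto $[-1,1]$. From (2),
$$\rho_1\widehat V^+=G+\rho_1J\circ(X^+-X),\qquad\rho_2\widehat Z^+=\Gamma+\rho_2(X^+-X),\tag{5}$$
$$(\alpha\mathcal H+\mathcal D)X^+=\mathcal DX-G-\Gamma,\tag{6}$$
$$G^+=\operatorname{clip}\big(G+\rho_1(J\circ(2X^+-X)-Y)\big),\tag{7}$$
$$J\circ X^+-\widehat V^+=Y+V-\widehat V,\qquad X^+-\widehat Z^+=Z-\widehat Z.\tag{8}$$

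**Lemma 2.** *Every orbit is bounded. If $X^{k+1}-X^k\to0$, then $X^k\to X^\star$.*

*Proof.* The operator $(\alpha\mathcal H+\mathcal D)^{-1}\mathcal D$ is a strict contraction in the $\mathcal D$-norm, and $G,\Gamma$ are bounded. So (6) and (5) give boundedness.

Assume the differences vanish and $X^{k_j}\to\bar X$. After a diagonal extraction, $G^{k_j+l}\to G^{(l)}$ for every $l\in\mathbb Z$. By (7),
$$G^{(l+1)}=\operatorname{clip}\big(G^{(l)}+\rho_1(J\circ\bar X-Y)\big).$$
A two-sided solution is constant, because each entry either does not move or saturates in a bounded number of steps. By (5), the increments of $\widehat V$ tend to zero along $k_j$. By the definition of $\mathcal S$, so do those of $\widehat Z$. Thus $V^{k_j}\to J\circ\bar X-Y$ and $Z^{k_j}\to\bar X$. Passing to the limit in (6) gives (3), so $\bar X=X^\star$. $\square$

### 3.2 Preimages of Null Sets

**Lemma 3.** *Let $\rho_2$ be sufficiently large, depending on $\alpha$. If $\mathcal W$ is null in $\mathcal S$, then $\Psi^{-1}(\mathcal W)$ is null in the space of all states, and its intersection with $\mathcal S$ is null in $\mathcal S$.*

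*Proof.* Let $\mathcal O$ be the set of states for which both $X$ and $W$ have $n$ distinct nonzero singular values. Since $m>n$, the matrices lacking this property form an algebraic set of codimension at least two. Both $X$ and $W$ are surjective linear functions on $\mathcal S$, as one sees by taking $\widehat V=0$. Hence $\mathcal O$ and $\mathcal O\cap\mathcal S$ are connected open sets of full measure in their respective spaces.

Fix an affine branch of shrink in each entry, and fix the number $h$ of retained singular values. The resulting formula is a real-analytic map $\mathcal O\to\mathcal S$. At each point of $\mathcal O$, the map $\Psi$ agrees with one of these finitely many maps. It suffices to find, for each of them, one point where its restriction to $\mathcal S$ has injective derivative. By analyticity, the map and its restriction are then submersions almost everywhere, which proves the lemma.

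Choose $W_0=\sum_is_iu_iv_i^T$ with distinct positive singular values, exactly $h$ above $\beta$ and the rest below. Since $|\mathcal K'|\ge n$, we may require that $P=\sum_iu_iv_i^T$ has rank $n$ on the columns $\mathcal K'$ and that $P_{i_0m}\ne0$.

Let $\mathcal M$ be the derivative at $W_0$ of singular value thresholding by $\phi(s)=(s-\beta)_+$. It is self-adjoint, with eigenvalues
$$\phi'(s_i),\qquad\frac{\phi(s_i)-\phi(s_j)}{s_i-s_j},\qquad\frac{\phi(s_i)+\phi(s_j)}{s_i+s_j},\qquad\frac{\phi(s_i)}{s_i}.$$
These lie in $[0,1]$. The eigenspace for 1 is spanned by $u_iv_j^T+u_jv_i^T$ with $i,j\le h$, so its elements have the form $BP$ with $B$ symmetric.

If such a $BP$ is supported on $\Omega$, the columns $\mathcal K'$ force all rows of $B$ other than $i_0$ to vanish. Symmetry and the unsampled entry $(i_0,m)$ then force $B=0$. Thus every matrix $M$ satisfies
$$\|M\|\lesssim\|(I-\mathcal M)M\|+\|M_{\Omega^c}\|.\tag{9}$$

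Take the point of $\mathcal S$ with $\widehat V=0$ and $W=W_0/\rho_2$. It lies in $\mathcal O$ for large $\rho_2$. Writing $\delta$ for differentials there, we have
$$1-w_i=O(\rho_2^{-2}),\qquad|\delta w_i|\lesssim\rho_2^{-1}(\|\delta X\|+\|\delta W\|),\qquad\|\delta(u_iv_i^T)\|\lesssim\rho_2\|\delta W\|.$$
So $\delta Z=\mathcal M\delta W+E$, with $\|E\|\lesssim\rho_2^{-2}(\|\delta X\|+\|\delta W\|)$.

Consider a vector of $\mathcal S$ in the kernel of the derivative. By (8), $\delta V=\delta\widehat V$ and $\delta Z=\delta\widehat Z$. At each sampled entry, either $\delta V=0$ or $\delta V=\delta X+\delta\widehat V$. Hence $\langle\delta X,\delta\widehat V\rangle=0$.

Also $\delta X=(I-\mathcal M)\delta W-E$, and $\delta W=\delta X-\alpha\mathcal H\delta X/\rho_2$ outside $\Omega$. By (9), $\|\delta W\|\lesssim\|\delta X\|$. Pairing the equation of $\mathcal S$ with $\delta X$ gives
$$\alpha\langle\delta X,\mathcal H\delta X\rangle=-\rho_2\big\langle(I-\mathcal M)\delta W-E,\ \mathcal M\delta W+E\big\rangle\lesssim\rho_2^{-1}\|\delta X\|^2,$$
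because $(I-\mathcal M)\mathcal M$ is positive semidefinite. For large $\alpha\rho_2$, this forces $\delta X=0$. Then $\delta W$, $\delta\widehat Z$ and $\delta\widehat V$ vanish too. $\square$

### 3.3 Expansion Near the Solution

Define $\ell(M)=\big((Me_1)_{\mathcal I},(M^Tu)_{\mathcal K}\big)\in\mathbb R^6$. These are the coordinates of $M$ along six orthonormal matrices that vanish on $\Omega$. For $\delta=(\delta X,\delta\widehat V,\delta\widehat Z)\in\mathcal S$, put
$$x(\delta)=\ell(\delta X-\delta\widehat Z)=\ell(\delta X+\alpha\mathcal H\delta X/\rho_2),$$
$$\begin{aligned}N(\delta)&=\rho_1\|J\circ\delta X-\delta\widehat V\|^2+\rho_2\|\delta X-\delta\widehat Z\|^2\\&=\langle\delta X,(\mathcal D+2\alpha\mathcal H)\delta X\rangle+\rho_1\|\delta\widehat V\|^2+\rho_2\|\delta\widehat Z\|^2.\end{aligned}\tag{10}$$
In particular, $\|x(\delta)\|\lesssim\|\delta X\|$ and $\rho_2\|x(\delta)\|^2\le N(\delta)$. By (10) and a dimension count, $(J\circ\delta X-\delta\widehat V,\ \delta X-\delta\widehat Z)$ are linear coordinates on $\mathcal S$.

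Let
$$B_d=\begin{bmatrix}0&A_d\\A_d^T&0\end{bmatrix}-\tau I,\qquad g_d=\begin{cases}1/6,&\sigma_2(A_d)\le8/5,\\0,&\sigma_2(A_d)>8/5.\end{cases}$$
By Lemma 1, $B_d$ has an eigenvalue above $g_d$ and none within $1/20$ of $g_d$. Let $\Pi_d$ be its spectral projector for the eigenvalues above $g_d$, and set
$$Q_d(\delta)=2\rho_2\|\Pi_dx(\delta)\|^2-N(\delta).$$
Then $Q_d\le N$. The open cone $\{Q_d>0\}$ is nonempty, since it contains the point with coordinates $(0,\ell^*y)$ for any nonzero $y$ in the range of $\Pi_d$.

Call $\xi\in\mathcal S$ **$\eta$-close to $d$** if $V=0$ on $\Omega_0$, the matrix $Z$ has rank one, and
$$\rho_2\|X-X^\star\|+\rho_2\|Z-X^\star\|+\|\Gamma-\Gamma_d\|\le\eta.$$

**Lemma 4.** *There are constants $\eta,c_0>0$ such that the following holds for small $\alpha$ and large $\rho_-$. Let $\xi,\xi'$ be $\eta$-close to $d$, and put $\delta=\xi'-\xi$ and $\delta^+=\Psi(\xi')-\Psi(\xi)$.*

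*(i) If $Q_d(\delta)\ge0$, then $Q_d(\delta^+)\ge Q_d(\delta)+c_0N(\delta^+)/\rho_2$.*

*(ii) If $\xi=\xi_d$ and $g_d=0$, then $Q_d(\delta^+)\ge Q_d(\delta)$.*

*Proof.* The prefix $\delta$ now denotes differences between the two states. Put
$$y=\ell(\delta Z),\qquad R=\rho_1\|\delta V-J\circ\delta X\|^2+\rho_2\|\delta Z-\delta X\|^2,\qquad\Theta^2=\|y\|^2+R,$$
$$\chi=\|Z-X^\star\|\,\|\delta\Gamma\|,\qquad\zeta=\alpha+\eta+\rho_-^{-1/2}.$$
We take $\zeta$ small. Expanding squares with (8), and using monotonicity of $\partial\|\cdot\|_1$, gives
$$\begin{aligned}N(\delta^+)-N(\delta)&=-R-2\alpha\langle\delta X,\mathcal H\delta X\rangle-2\langle\delta V,\delta G\rangle-2\langle\delta Z,\delta\Gamma\rangle\\&\le-R-2\langle\delta Z,\delta\Gamma\rangle.\end{aligned}\tag{11}$$

Write $\delta Z=tX^\star+pe_1^T+uq^T+E$, where $p\perp u$, $q\perp e_1$, $Ee_1=0$ and $E^Tu=0$. Then $y=(p_{\mathcal I},q_{\mathcal K})$. Both $Z$ and $Z'$ lie near $X^\star$ on the smooth manifold of rank-one matrices. Therefore
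$$\|E\|\lesssim(\|Z-X^\star\|+\|\delta Z\|)\|\delta Z\|,\qquad\delta u_1=p+O(\eta\|\delta Z\|),\qquad\delta v_1=q+O(\eta\|\delta Z\|).$$
Since $\delta V=0$ on $\Omega_0$, the definition of $R$ gives $\|\delta Z_{\Omega_0}\|\le2\zeta\Theta$. Apply (P2) to $M=\delta Z-\ell^*y-E$ and absorb $\|E\|\lesssim\eta\|\delta Z\|$. This yields
$$\|\delta X\|+\|\delta Z\|\lesssim\Theta,\qquad\|M\|\lesssim\zeta\Theta.$$

Subtract the relations $\Gamma v_1=\gamma_1u_1$ and $\Gamma^Tu_1=\gamma_1v_1$ for the two states. Here $\gamma_1=\tau+O(\eta)$ and $\delta\gamma_1=O(\Theta)$, so
$$\begin{aligned}\delta\Gamma e_1&=\delta\gamma_1\,u+\tau p-\Gamma_dq+O(\eta\Theta+\chi),\\\delta\Gamma^Tu&=\delta\gamma_1\,e_1+\tau q-\Gamma_d^Tp+O(\eta\Theta+\chi).\end{aligned}$$
Restricting to $\mathcal I$ and $\mathcal K$ gives $\ell(\delta\Gamma)=-B_dy+O(\eta\Theta+\chi)$. The same relations give $|\langle M,\delta\Gamma\rangle|\lesssim\zeta\Theta(\Theta+\chi)$. Since $\|\delta\Gamma\|\le2\eta$, also $|\langle E,\delta\Gamma\rangle|\lesssim\chi\Theta+\eta\Theta^2$. Hence
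$$\langle\delta Z,\delta\Gamma\rangle=-\langle y,B_dy\rangle+O(\zeta\Theta^2+\chi\Theta).\tag{12}$$

Let $x=x(\delta)$ and $x^+=x(\delta^+)=\ell(\delta Z-\delta\widehat Z)$. As $\rho_2\ell(\delta\widehat Z)=O(\alpha\Theta)$, both equal $y+O(\zeta\Theta)$. Moreover,
$$\rho_2(x^+-x)=\ell(\rho_2\delta\widehat Z-\delta\Gamma)=B_dy+O(\zeta\Theta+\chi).$$
Together with (11) and (12), this gives
$$Q_d(\delta^+)-Q_d(\delta)\ge2\langle(2\Pi_d-I)y,B_dy\rangle+R-O(\zeta\Theta^2+\chi\Theta).$$
By the spectral gap, the inner product is at least $g_d(2\|\Pi_dy\|^2-\|y\|^2)+\|y\|^2/20$. Also $2\|\Pi_dx\|^2-\|x\|^2\ge Q_d(\delta)/\rho_2$. For small $\zeta$ we obtain
$$Q_d(\delta^+)-Q_d(\delta)\ge\frac{2g_d}{\rho_2}Q_d(\delta)+\frac{\Theta^2}{20}-O(\chi\Theta).\tag{13}$$

In case (ii), $\chi=g_d=0$, and the claim follows.

In case (i), (10) gives $\|\delta\widehat Z\|\le\sqrt2\|x\|\lesssim\Theta$. Thus $\|\delta\Gamma\|\lesssim\rho_2\Theta$ and $\chi\lesssim\eta\Theta$. For small $\eta$, (13) gives $Q_d(\delta^+)\ge Q_d(\delta)+\Theta^2/40\ge0$. This in turn implies $N(\delta^+)\le2\rho_2\|x^+\|^2\lesssim\rho_2\Theta^2$, which proves (i). $\square$

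### 3.4 Orbits That Stay Near the Solution

We do not assume that the multipliers converge. The next lemma shows that they move slowly whenever the primal error stays small.

**Lemma 5.** *There is a constant $C_1$ such that the following holds for all sufficiently small constants $\kappa>0$. Suppose that $\rho_+\|X^k-X^\star\|\le\kappa$ for all large $k$. Then there are $d^k\in[-1,1]^3$ such that $\xi^k$ is $C_1\kappa$-close to $d^k$ for all large $k$. Moreover, one of the following holds:*

*(A) For all large $k$, $g_{d^k}=1/6$ and $\|d^{k+1}-d^k\|\le C_1\kappa/\rho_2$.*

*(B) The sequence $d^k$ is constant.*

*Proof.* All statements refer to large $k$, and we assume $\alpha\rho_0\ge3$.

*Closeness.* By (7), $G^{k+1}=\operatorname{clip}(G^k-\rho_1\alpha\widetilde A+O(\kappa))$. So $G^k=-\widetilde A$ on the six corrupted entries, and $G^{k+1}-G^k=O(\kappa)$. By (6),
$$\Gamma^k=-G^k-\alpha\mathcal HX^\star+O(\kappa).$$
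Then (5) gives $\rho_2(Z^k-X^k)=\rho_2\widehat Z^k-\Gamma^k=O(\kappa)$. The leading singular vectors of $Z^k$ are therefore $u+O(\kappa)$ and $e_1+O(\kappa)$. Hence $\Gamma^ke_1=\tau u+O(\kappa)$ and $(\Gamma^k)^Tu=\tau e_1+O(\kappa)$.

Let $-a^k$ be the diagonal of the $\mathcal I\times\mathcal K$ block of $G^k$. The matrix $G^k-G_{a^k}$ is supported on $\Omega_0$ and equals $\Gamma_{a^k}-\Gamma^k+O(\kappa)$. By (P1), both differences are $O(\kappa)$. Thus $|G^k_{ij}|<1$ on $\Omega_0$, so $V^k=0$ there. Also $\|\Gamma^k\|_2\le1+\sqrt3+O(\kappa)<\beta w_2$, so $Z^k$ has rank one. Hence $\xi^k$ is $O(\kappa)$-close to $a^k$.

*Slow drift.* Fix a diagonal position $(i,j)$ of the block. Since $Z^k$ has rank one, $Z^k_{ij}=O(\kappa^2/\rho_2^2)$. If $|G^k_{ij}|<1$, then $V^k_{ij}=0$, and subtracting the equations of $\mathcal S$ at times $k$ and $k+1$ gives
$$(\rho_1+\rho_2)X^{k+1}_{ij}=\rho_2Z^k_{ij}-\alpha\big(\mathcal H(X^{k+1}-X^k)\big)_{ij}=O(\kappa/\rho_2).$$
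In such a step, $\rho_1\widehat V_{ij}$ changes by $\rho_1X^{k+1}_{ij}=O(\kappa/\rho_2)$. In every step, both $\rho_1\widehat V^k_{ij}$ and $\rho_1\widehat V^{k+1}_{ij}$ equal $G^k_{ij}+O(\kappa)$.

Cut a window of $\lceil\rho_2\rceil$ steps at the times when $|G^k_{ij}|=1$. On each piece, including its endpoints, $G^k_{ij}$ varies by $O(\kappa)$. So it has the same value at all cutting times, and varies by $O(\kappa)$ on the whole window.

Let $d^k$ be the average of $a^k,\dots,a^{k+\lceil\rho_2\rceil-1}$. Then $d^k-a^k=O(\kappa)$ and $d^{k+1}-d^k=O(\kappa/\rho_2)$. If $g_{d^k}=1/6$ eventually, (A) holds.

*Trapping.* Otherwise choose a large $k_0$ such that $d=d^{k_0}$ has $g_d=0$. Put $\delta^k=\xi^k-\xi_d$ and $s_k=\|\Gamma^k-\Gamma_d\|$. Both $\rho_2\delta\widehat Z^k$ and $-\rho_1\delta\widehat V^k$ equal $\Gamma^k-\Gamma_d+O(\kappa)$. By (10),
$$\rho_-N(\delta^k)\lesssim s_k^2+\kappa^2,\qquad s_k^2\lesssim\rho_-N(\delta^k)+\kappa^2.$$
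If $\xi^{k_0},\dots,\xi^{k-1}$ are $\eta$-close to $d$, Lemma 4(ii) gives
$$N(\delta^k)\le N(\delta^{k_0})+2\rho_2\|x(\delta^k)\|^2\lesssim\kappa^2/\rho_-.$$
Thus $s_k\lesssim\kappa$, with a constant independent of $k$. For $\kappa$ small compared with $\eta$, induction shows that $\xi^k$ is $O(\kappa)$-close to $d$ for all $k\ge k_0$. Replacing $d^k$ by $d$ gives (B). $\square$

*Proof of Theorem 1(b).* Fix a small constant $\kappa$. Let $\mathcal W\subset\mathcal S$ be the set of states whose orbits satisfy the conclusion of Lemma 5 from time zero. We show that $\mathcal W$ is null.

Take $\xi,\xi'\in\mathcal W$. Let $d^k$ be the sequence attached to $\xi$, let $\delta^k=\Psi^k(\xi')-\Psi^k(\xi)$, and put $q_k=Q_{d^k}(\delta^k)$. Since $\|x(\delta^k)\|\lesssim\kappa/\rho_2$, the sequence $q_k$ is bounded above.

Suppose $q_k>0$. By (10), $\rho_2\|\delta\widehat Z^k\|\lesssim\kappa$, so $\|\delta\Gamma^k\|\lesssim\kappa$. Both states at time $k$ are therefore $\eta$-close to $d^k$, and Lemma 4(i) applies. In case (A), the spectral gap gives $\|\Pi_{d^{k+1}}-\Pi_{d^k}\|\lesssim\kappa/\rho_2$. In case (B), the projectors coincide. In both cases,
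$$|Q_{d^{k+1}}-Q_{d^k}|\lesssim(\kappa/\rho_2)N.$$
For small $\kappa$ it follows that
$$q_{k+1}\ge q_k+\frac{c_0}{2\rho_2}N(\delta^{k+1})\ge\Big(1+\frac{c_0}{2\rho_2}\Big)q_k,$$
where the last step uses $N(\delta^{k+1})\ge q_{k+1}\ge q_k$. So $q_0>0$ would force $q_k\to\infty$, which is impossible.

Every $\xi\in\mathcal W$ is thus the vertex of a nonempty open cone that misses $\mathcal W$, and hence misses its closure. No point of $\mathcal W$ is a density point of that closure. By the Lebesgue density theorem, $\mathcal W$ is null.

By Lemma 5, every start with $\limsup_k\|X^k-X^\star\|<\kappa/\rho_+$ belongs to $\bigcup_{k\ge1}\Psi^{-k}(\mathcal W)$. This set is null by Lemma 3, which proves the first bound with $c=\kappa$. Lemma 2 gives boundedness and the second bound. $\square$

### 3.5 Discussions

The model succeeds on this instance: it removes the six errors exactly and has no spurious stationary point. The failure belongs to the iteration. It is not caused by reweighting, since exact ADMM fails as well.

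The theorem has four limits.

- The instance is specially designed, and its smoothness weight $\alpha$ is small. We make no claim about generic data.
- The starts with exactly zero multipliers form a null set and are not covered. Any start is covered, with probability one, after an arbitrarily small Gaussian perturbation of all three variables.
- We do not exclude $X^\star$ from being one of several limit points. For Algorithm 2 we refute convergence, vanishing differences and stationarity of all limit points. We leave open whether some limit point must be stationary, which is the literal wording of [1, Theorem 1].
- We do not prove that the order $1/\max\{\rho_1,\rho_2\}$ is sharp.

## 4 Conclusions and Future Work

No lower bound on fixed penalties guarantees convergence of Algorithm 2 of [1], even if the bound may depend on the entire instance and the start is random. Uniqueness of the stationary point does not help, because every multiplier at that point can be unstable. It remains to determine the exact order of the persistent error, the behavior from zero multipliers, and the sampling patterns that exclude this obstruction.
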